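# A SHORT PROOF OF MANGASARIAN'S EQUIVALENCE THEOREM

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Mangasarian showed that the Kuhn-Tucker conditions for an inequality constrained problem are equivalent to a square system of equations built from a strictly increasing odd function and an increasing bijection of the line that fixes the origin. We prove this theorem, under its original hypotheses, by writing each complementarity equation as the equality of two values of one strictly increasing function. This gives both implications at once and also identifies the multipliers in the gradient equation.

---

Let $f:R^n\to R$ and $g:R^n\to R^m$. The Kuhn-Tucker conditions for the problem

$$\text{minimize } f(x), \text{ subject to } g(x)\le 0 \tag{1}$$

at a point $x$ where $f$ and $g$ are differentiable, with multiplier $u\in R^m$, are

$$\nabla f(x)+\sum_{j=1}^m u_j\nabla g_j(x)=0, \tag{2a}$$

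$$u_jg_j(x)=0,\quad g_j(x)\le 0,\quad u_j\ge 0,\qquad j=1,\dots,m. \tag{2b}$$

(Under the sign conditions no product $u_jg_j(x)$ is positive, so it makes no difference whether each product or only their sum is required to vanish.) The main theorem of Mangasarian's report [4, theorem 4] converts (2) into $n+m$ equations in $n+m$ unknowns. Our purpose is to simplify its proof. The argument is self-contained and uses no cited result.

Write $z_+=\max(z,0)$. The idea is to hold fixed the sum $z$ of the two complementary variables, which leaves a monotone equation in one unknown with an evident root.

**1. Lemma** Let $\theta:R\to R$ be strictly increasing and odd, so that $\theta(0)=0$. Let $a,y\in R$ and $z=a+y$. Then

$$ya=0,\ a\le 0,\ y\ge 0\quad\Longleftrightarrow\quad y=z_+\quad\Longleftrightarrow\quad \theta(y)-\theta(a)=\theta(|z|).$$

*Proof* The first condition says that $\max(a,-y)=0$, and this maximum equals $z_+-y$. For the second equivalence, the function $h(t)=\theta(t)+\theta(t-z)$ is strictly increasing, so $y=z_+$ if and only if $h(y)=h(z_+)$. But

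$$h(y)=\theta(y)-\theta(a),\qquad h(z_+)=\theta(|z|), \tag{3}$$

the former because $\theta$ is odd, and the latter because $z_+$ and $z_+-z$ are the numbers $|z|$ and $0$ in some order. QED

**2. Theorem** (Mangasarian) Let $\theta:R\to R$ be strictly increasing and odd, let $\phi:R\to R$ be strictly increasing and onto with $\phi(0)=0$, and let $\alpha>0$. Let $f$ and $g$ be differentiable at $x$. Under the bijective change of variables $u_j=\phi(y_j)$, $j=1,\dots,m$, the pair $(x,u)$ satisfies (2) if and only if $(x,y)$ satisfies

$$\nabla f(x)+\sum_{j=1}^m\phi\big((\alpha g_j(x)+y_j)_+\big)\nabla g_j(x)=0, \tag{4a}$$

$$\theta(|\alpha g_j(x)+y_j|)+\theta(\alpha g_j(x))-\theta(y_j)=0,\qquad j=1,\dots,m. \tag{4b}$$

*Proof* Since $y_j$ has the sign of $u_j$ and $\alpha g_j(x)$ has the sign of $g_j(x)$, lemma 1 with $a=\alpha g_j(x)$ shows that (2b) and (4b) are each equivalent to

$$y_j=(\alpha g_j(x)+y_j)_+,\qquad j=1,\dots,m. \tag{5}$$

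When (5) holds, (2a) and (4a) are the same equation. QED

In [4] the symbol $\phi(z)_+$ denotes $\phi(z)$ for $z\ge0$ and $0$ for $z<0$. This is $\phi(z_+)$, so (4) is exactly the system of [4, theorem 4]. The other equivalence theorem of that report [4, theorem 2] assumes only that $\theta$ is injective with $\theta(0)=0$, and replaces (4b) by $\theta((\alpha g_j(x)+y_j)_+)=\theta(y_j)$. By injectivity this is (5) again, so the proof above covers it too.

The original proof rests on [4, lemma 3], which treats the two implications separately. One is checked in two cases. For the other, the two inequalities and the vanishing of the product are obtained by three arguments by contradiction, two of them symmetric. A further division into active and inactive constraints then matches the gradient equations. Here the injectivity of $h$ replaces the arguments by contradiction, and it yields precisely the identity (5) that the gradient equation needs. The only case distinctions left are those inside the elementary facts about the maximum used in lemma 1.

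The first equivalence of lemma 1 is classical. It is the one-dimensional case of Moreau's decomposition [7], and it underlies the projection form of complementarity problems (see Eaves [1]) and Rockafellar's augmented Lagrangian [8]. The use of $a+y$ as a coordinate on a monotone graph goes back to Minty [6]. What we add is the use of $h$ to reduce (4b) to this classical equation in one step.

The earlier work closest in aim is that of Wierzbicki [9], who gave a simple, more general proof, with geometric interpretations, of the equivalence between complementarity and an equation published in [5]. Kong, Tunçel and Xiu [3] extended Mangasarian's functions to symmetric cones by means of the strict monotonicity of Löwner operators. Galántai [2] constructed complementarity functions by geometric arguments and monotone transformations. We have not had access to the proofs in these three papers. The step-by-step comparison above is therefore with [4] only, and we cannot exclude that a form of (3) occurs in them.

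Besides the zeros of (4b), the identities (3) give its sign everywhere. With $z=\alpha g_j(x)+y_j$, the left side of (4b) is $h(z_+)-h(y_j)$, which has the sign of $z_+-y_j$. The multiplier step of [4, algorithm 5] adds $\alpha$ times this left side to $y_j$. Hence, for every strictly increasing odd $\theta$, it moves $y_j$ in the same direction as the classical update $y_j\leftarrow z_+$, and for $\theta(t)=t/(2\alpha)$ the two steps coincide. The local convergence analysis of that algorithm, which requires additional hypotheses, is not treated here.

Finally, the argument applies to the complementarity problem

$$s_iF_i(s)=0,\quad F_i(s)\le0,\quad s_i\ge0,\qquad i=1,\dots,\ell, \tag{6}$$

for an arbitrary map $F:R^\ell\to R^\ell$. Oddness served in lemma 1 only to give $\theta(0)=0$ and to rewrite $\theta(-a)$ as $-\theta(a)$. So for every strictly increasing $\theta:R\to R$ with $\theta(0)=0$, the same proof with $a=F_i(s)$ and $y=s_i$ shows that (6) is equivalent to

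$$\theta(|F_i(s)+s_i|)-\theta(-F_i(s))-\theta(s_i)=0,\qquad i=1,\dots,\ell. \tag{7}$$

Up to the sign convention for $F$, this is the equivalence theorem of [5]. For odd $\theta$ it is the equivalence with which [4] closes.
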